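# How much harder is RL fine-tuning than regression? The optimal approximation factor for diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the best approximation factor in oracle inequalities for the exponentiated value function of a KL-regularized diffusion. Suppose that the reward is observed at $K$ random times on each of $n$ trajectories, and has range $R$ in units of the KL penalty. Once $n$ exceeds a fixed power of $R$, the optimal factor is of order $1+\sqrt{R/(K\min\{K,\log n\})}$. In particular, when $K\ll\sqrt R$, no number of trajectories gives the constant factor available in regression. The lower bound holds for one-dimensional Brownian motion with noiseless rewards. The upper bound corrects the Galerkin test function by an eligibility trace indexed by accumulated cost. Its factor is dimension-free, and the function class need not be convex.

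## 1 Introduction

Reinforcement learning (RL) is a common way to adapt a pre-trained diffusion model to a reward, with a Kullback–Leibler (KL) penalty holding the new model near the old one. The optimal control is determined by an exponentiated value function $f^*$, which one can try to learn within a class $\mathcal F$. Since $\mathcal F$ will rarely contain $f^*$, the natural guarantee is an oracle inequality

$$\|\widehat f-f^*\|_{\mathscr E}\le C\inf_{f\in\mathcal F}\|f-f^*\|_{\mathscr V}+\text{statistical error}.\tag{1}$$

The two Sobolev norms are defined in Section 2. The *approximation factor* $C$ measures how much the method amplifies misspecification. For least-squares regression over a convex class, the corresponding factor is a universal constant [Kol11].

Mou [Mou25] proved an inequality of the form (1) from $n$ trajectories with $K$ reward observations each, and concluded that fine-tuning is as easy as regression. The bound on $C$ obtained there does not improve with $K$. It grows linearly in $R$, the range of the running reward relative to the KL penalty, and $R$ is large when regularization is weak. This leaves a question open:

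> *What is the smallest approximation factor that any estimator can achieve, and how many reward observations does it take to make it a constant?*

We show that, for $n$ above a fixed power of $R$, the answer is

$$C^*(n,K,R)\asymp1+\sqrt{\frac{R}{K\min\{K,\log n\}}}.\tag{2}$$

There are three contributions.

- We prove the lower bound in (2) for all estimators, within the assumptions of [Mou25]. A constant factor requires $K\gtrsim\sqrt R$ at any sample size, and $K\gtrsim R/\log R$ when $n$ is polynomial in $R$. The same bound holds when the terminal reward is observed through $K$ noisy labels.
- We show that the worst-case factor of the variational problem in [Mou25] is of order $\sqrt R$. This improves the linear bound. It also shows that the method does not reach (2), however many observations it receives.
- We construct an estimator that attains (2).

Section 2 sets up the model, Section 3 states the results, and Section 4 proves them. Section 5 lists open questions. Two shorter proofs are in the appendix.

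**Notations:** The letter $c$ denotes a positive universal constant that may change between appearances. The symbols $\lesssim$ and $\asymp$ hide only such constants. Inside an expectation, $f_t$ stands for $f_t(X_t)$. Time integrals without limits run over $[0,1]$. We write $T_m$ for the Chebyshev polynomial of degree $m$. We use the Markov brothers' inequality: a polynomial $Q$ of degree $m$ satisfies $\sup_{[0,L]}|Q'|\le(2m^2/L)\sup_{[0,L]}|Q|$.

### 1.1 Related work

**Continuous-time RL:** The model, the bilinear form and its energy identity come from [Mou25]. Oracle inequalities for general drift-controlled diffusions were later obtained in [Mou26]. Both works give upper bounds with problem-dependent constants. We know of no earlier lower bound on the approximation factor for fine-tuning.

**Approximation factors in policy evaluation:** Tsitsiklis and Van Roy [TVR97] bounded the factor of temporal difference learning, and showed that eligibility traces [Sut88] improve the bound. Optimal factors for one-step data were found in [MPW20, AJS23]. Our use of a state space in which samples never collide follows [MPW20]. In those papers the obstruction is an unknown transition kernel, aliasing, or missing coverage. Here the dynamics are known, states are observed, and errors are measured under the sampling law. The obstruction is the nonlinear dependence of $f^*$ on the reward.

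**Polynomial methods:** The duality between moment matching and polynomial approximation is a standard tool [WY19], as is Lemma 4's route through Chebyshev polynomials. For $n$ coins tossed $K$ times each, the distribution of biases can be learned at Wasserstein rate $(K\min\{K,\log n\})^{-1/2}$ over a wide range of $K$ [TKV17, VKVK19]. We use the same indistinguishability principle, but need priors that are each close to a point mass. Polynomial debiasing of logarithmic rewards in language-model fine-tuning appears in [MSZ26]. The Poisson estimator [BPRF06] evaluates an exponential path functional without bias, using about $R$ observations per path when it is kept bounded. Our results concern what is possible with fewer.

## 2 Preliminaries

The pre-trained model is a diffusion in $\mathbb R^d$ whose law is known:

$$dX_t=b_t(X_t)\,dt+\Lambda_t(X_t)^{1/2}dW_t,\qquad t\in[0,1].$$

Let $\mathcal A=b\cdot\nabla+\frac12\operatorname{Tr}(\Lambda\nabla^2)$ be its generator and $p_t$ its marginal density. Let $u_t=b_t-\nabla\cdot(p_t\Lambda_t)/(2p_t)$ be the probability-flow velocity. The following condition is in force throughout.

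> **(Reg)** The functions $b$ and $\Lambda^{1/2}$ are continuous, with bounded continuous spatial derivatives of orders one and two, and $\Lambda$ is bounded. For $t>0$, $p_t$ is positive and $C^1$. Also, $\mathbb E|X_0|^2+\mathbb E\int|u_t|^2dt<\infty$.

None of the bounds in (Reg) enters our constants.

### 2.1 The linearized HJB equation

Let $r$ be the running reward, $y$ the terminal reward, and $v^*$ the optimal value function under a KL penalty of weight one. The function $f^*=e^{v^*}$ solves

$$(\partial_t+\mathcal A+r)f^*=0,\qquad f_1^*=e^y,\tag{3}$$

and the optimal control is $\Lambda\nabla\log f^*$. We assume $|y|\le1$ and $-R\le r\le-1$, with $R\ge2$.

This is the model of [Mou25] with horizon $T=1$, penalty $\alpha=1$ and $R=1+r_{\max}$. For other $T$ and $\alpha$, rescaling and a constant shift of the running reward give $R=1+Tr_{\max}/\alpha$.

**Function spaces:** Call $f\in C^{1,2}$ *regular* if $f,\nabla f,\nabla^2f$ are bounded and $\partial_tf$ grows at most linearly. We assume that $f^*$ and all members of $\mathcal F$ are regular. With $D=\partial_t+u\cdot\nabla$, define

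$$\|f\|_{\mathscr E}^2=\mathbb E[f_0^2+f_1^2]+\mathbb E\int\big(f_t^2+\nabla f_t^\top\Lambda_t\nabla f_t\big)dt,\qquad\|f\|_{\mathscr V}^2=\|f\|_{\mathscr E}^2+\mathbb E\int(Df)_t^2\,dt.$$

The norms in [Mou25] have $I$ in place of $\Lambda$ and $\partial_t$ in place of $D$. The two versions are equivalent when $\Lambda$ is uniformly elliptic and $u$ is bounded. For unbounded $u$, the extra term is at most $\|u\|_{L^4}\|\nabla f\|_{L^4}$. Our upper bounds use the version above, and our lower bounds hold for both.

### 2.2 Observational model

The data are $n$ independent trajectories. From each, the learner receives

$$X_0,\qquad(t_i,X_{t_i},Y_i)_{i=1}^K,\qquad X_1,\qquad y(X_1).$$

Given the path, the pairs $(t_i,Y_i)$ are independent and each $t_i$ is uniform on $[0,1]$. The observations satisfy $Y_i\in[-R,-1]$ and $\mathbb E[Y_i\mid X,t_i]=r_{t_i}(X_{t_i})$. The times are not sorted.

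### 2.3 Benchmark: the optimal approximation factor

Statistical errors are controlled by the following condition. It is implied by the moment and boundedness assumptions of [Mou25].

> **(MC$(\tau,L_{\mathcal F})$)** We have $L_{\mathcal F}\ge1$, and for all $f\in\mathcal F$ and $h\in\mathcal F-\mathcal F$,
> $$\sup|f|\le L_{\mathcal F},\qquad\mathbb E\int|(\partial_t+\mathcal A)f_t|^4dt\le L_{\mathcal F}^4,\qquad\mathbb Eh_1^4+\mathbb E\int h_t^4\,dt\le\tau^4\|h\|_{\mathscr E}^4.$$

Let $C^*(n,K,R)$ be the infimum of all $C\ge1$ with the following property. For every diffusion, and every finite class satisfying (MC) and $\log(4|\mathcal F|)\le\sqrt n$, there is an estimator such that

$$\|\widehat f-f^*\|_{\mathscr E}\le C\min_{f\in\mathcal F}\|f-f^*\|_{\mathscr V}+\tau L_{\mathcal F}\sqrt{\log(4|\mathcal F|)}\;n^{-1/4}\tag{4}$$

holds with probability at least $3/4$ under every reward model. The exponent $1/4$ is a convention. Any exponent in $(0,1/2)$ leads to (2), with different constants and a different power of $R$.

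## 3 Main results

We begin with the lower bounds. We then construct a population-level equation with a smaller factor, and finally estimate that equation from data.

### 3.1 Information-theoretic lower bounds

**Theorem 1.** *There are universal constants $c_0,c_1>0$ with the following property. Let $n,K\ge1$ and $m=\min\{K,\lceil\log_2(8n)\rceil\}$, and suppose that $Km\le c_0R$. There are an initial law for one-dimensional Brownian motion and two smooth functions $\varphi^{(0)},\varphi^{(1)}$ of time such that, for every estimator $\widehat f$, some smooth running reward gives*

$$\min_{i\in\{0,1\}}\|\varphi^{(i)}-f^*\|_{\mathscr V}\le c_1\sqrt{\frac{Km}{R}}\qquad\text{and}\qquad\mathbb P\Big(\|\widehat f-f^*\|_{\mathscr E}\ge\frac1{20}\Big)\ge\frac38.\tag{5}$$

*Here $y=0$ and the rewards are observed without noise.*

The proof is in Section 4.1.

The estimator may be randomized, and its output need not lie in any class. If $\mathcal F$ is the segment joining $\varphi^{(0)}$ and $\varphi^{(1)}$, then every assumption of [Mou25, Theorem 1] holds. The uniform smoothness bound is $O(R)$, and all other constants in those assumptions are independent of $n$, $K$ and $R$. The initial law becomes wider as $n$ grows, so the theorem concerns guarantees that are uniform over these assumptions.

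In [Mou25] the terminal reward is observed exactly. The next result shows the cost of replacing it by binary feedback.

**Proposition 1.** *Suppose instead that $r\equiv-1$ and $y\in[-R/2,0]$. Suppose that $y(X_1)$ is seen only through $K$ conditionally independent unbiased labels in $\{-R/2,0\}$. Then the conclusion of Theorem 1 holds, with a smooth terminal reward chosen in place of the running reward.*

The proof is in Appendix A.1.

### 3.2 A corrected variational problem and its approximation guarantees

For a regular function $f$ and a bounded process $U$, put

$$B[f,U]=\mathbb E[f_1U_1]-\mathbb E\int\big((\partial_t+\mathcal A+r)f\big)_t\,U_t\,dt.$$

The method of [Mou25] tests the equation against $U_t=h_t(X_t)$. We subtract from this test function a weighted average of its past values.

Define the cost $\ell=-r-\frac12\in[\frac12,R-\frac12]$ and the accumulated cost $S_{s,t}=\int_s^t\ell_v(X_v)\,dv$. For a kernel $\omega\in C^1[0,R]$, set

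$$\bar h_t=\int_0^te^{-(t-s)/2}\,\omega(S_{s,t})\,\ell_s(X_s)h_s(X_s)\,ds,\qquad B_\omega[f,h]=B[f,h-\bar h].\tag{6}$$

Call $\omega$ *admissible* if the measure

$$\nu(da)=(\omega+\omega')(a)\,da+\Big(1-\omega(R)-\int_0^R\omega\Big)\delta_R(da)$$

on $[0,R]$ is nonnegative. In that case, write $A_\omega^2=1+\int a\,\nu(da)$.

**Lemma 1.** *If $\omega$ is admissible, then for all regular $f$ and $h$,*

$$B_\omega[h,h]\ge\tfrac12\|h\|_{\mathscr E}^2,\qquad|B_\omega[f,h]|\le2A_\omega\|f\|_{\mathscr V}\,B_\omega[h,h]^{1/2}.$$

The proof is in Section 4.2.

Suppose that $\bar f\in\mathcal F$ solves the variational inequality

$$B_\omega[f^*-\bar f,f-\bar f]\le0\qquad\text{for all }f\in\mathcal F.\tag{7}$$

With $h=f-\bar f$, this gives $B_\omega[h,h]\le B_\omega[f-f^*,h]$. Lemma 1 then yields

$$\|\bar f-f^*\|_{\mathscr E}\le(1+3A_\omega)\inf_{f\in\mathcal F}\|f-f^*\|_{\mathscr V}.$$

The choice $\omega=0$ recovers the problem in [Mou25], and has $A_\omega=\sqrt{1+R}$. This order is attained.

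**Proposition 2.** *For all sufficiently large $R$, there is a one-dimensional Brownian instance, with $\mathcal F$ a segment, in which $\inf_{f\in\mathcal F}\|f-f^*\|_{\mathscr V}\le c/\sqrt R$, while the solution of (7) with $\omega=0$ satisfies $\|\bar f-f^*\|_{\mathscr E}\ge1/10$.*

The proof is in Appendix A.2.

At the other extreme, $\omega(a)=e^{-a}$ gives $A_\omega=1$. However, to estimate $B_\omega$ without bias from $K$ snapshots, we need a polynomial kernel with moderate coefficients.

**Lemma 2.** *Let $j,k\ge1$ be integers with $7kj^2\le R$. There is an explicit admissible kernel*

$$\omega(a)=\sum_{p=1}^{3j-2}\gamma_p\Big(1-\frac a{2R}\Big)^{pk}\qquad\text{with}\qquad A_\omega^2\le\frac{cR}{kj^2},\qquad\sum_p|\gamma_p|\le c^j.$$

The proof is in Section 4.3.1.

### 3.3 Data-driven estimation of the value function

Fix an integer $1\le m\le K$. If $K\le2$ or $R<7$, take $\omega=0$ and $\widehat h=0$ below. Otherwise, take the kernel of Lemma 2 with

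$$j=\min\big\{m,\lfloor K/3\rfloor,\lfloor\sqrt{R/7}\rfloor\big\},\qquad k=\min\big\{\lfloor K/(3j)\rfloor,\lfloor R/(7j^2)\rfloor\big\}.\tag{8}$$

For one trajectory, put $\lambda_i=-Y_i-\frac12$ and

$$\widehat h(t)=\mathbf 1\{t_2<t\}\,e^{-(t-t_2)/2}\lambda_2\,h_{t_2}(X_{t_2})\sum_p\gamma_p\prod_{i=3}^{pk+2}\Big(1-\frac{\lambda_i}{2R}\mathbf 1\{t_2<t_i<t\}\Big).$$

The largest index used is $(3j-2)k+2\le K$. Evaluating functions along the trajectory, define

$$\zeta(f,h)=(f_1-e^y)\big(h_1-\widehat h(1)\big)-\big((\partial_t+\mathcal A+Y_1)f\big)_{t_1}\big(h_{t_1}-\widehat h(t_1)\big).$$

We use this statistic in a median-of-means tournament, a selection device from [Bir06, LM20].

> **Algorithm 1.** Input: a finite class $\mathcal F$, an integer $m$, and $\delta\in(0,1/2]$.
> 1. Let $J$ be the least odd integer with $J\ge8\log(|\mathcal F|^2/\delta)$. Form $J$ disjoint groups of $\lfloor n/J\rfloor$ trajectories.
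> 2. For $f,f'\in\mathcal F$, let $\widehat\Delta(f,f')$ be the median of the group averages of $\zeta\big(\frac{f+f'}2,f-f'\big)$.
> 3. Output a minimizer of $\rho(f)=\max\{\|f-f'\|_{\mathscr E}:f'\in\mathcal F,\ \widehat\Delta(f,f')\ge0\}$.

The distances in the last step are available because the law of $X$ is known.

**Theorem 2.** *Let $\mathcal F$ be finite and satisfy (MC), and let $n\ge c\log(|\mathcal F|/\delta)$. For any $1\le m\le K$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\|\widehat f-f^*\|_{\mathscr E}\le c\Big(1+\sqrt{\frac R{Km}}\Big)\min_{f\in\mathcal F}\|f-f^*\|_{\mathscr V}+c^mR^2\tau L_{\mathcal F}\sqrt{\frac{\log(|\mathcal F|/\delta)}n}.$$

The proof is in Section 4.3.

For an infinite class, one applies the theorem to a net in $\|\cdot\|_{\mathscr V}$. Already $m=1$ gives the factor $1+\sqrt{R/K}$. Larger $m$ lowers the factor at an exponential cost in sample size, and Theorem 1 shows that this cost is necessary.

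**Corollary 1.** *The relation (2) holds for all $K\ge1$, $R\ge2$ and $n\ge(cR)^{16}$.*

The proof is in Section 4.4. For such $n$, the optimal factor can be summarized as follows.

| Regime | Order of $C^*$ |
|---|---|
| $K\le\log n$ | $1+\sqrt R/K$ |
| $K\ge\log n$ | $1+\sqrt{R/(K\log n)}$ |

## 4 Proofs

### 4.1 Proof of Theorem 1

Each trajectory will carry a hidden cost level $z$. Under one hypothesis almost all levels are $0$, and under the other almost all are $1$. Rare, large levels make the hypotheses indistinguishable. They add little approximation error because $f^*$ is bounded.

**Time profile:** Large levels must not create a large time derivative. For $\beta\in(0,1]$, define a smooth function $\Psi\ge0$ by

$$\Psi(t)+\frac1{4\pi}\arctan\frac{\Psi(t)}\beta=\frac{(1-t)^2}2.$$

Then $\Psi(1)=0$ and $\Psi(0)\ge3/8$. The function

$$\psi=-\Psi'=\frac{1-t}{1+\beta/(4\pi(\beta^2+\Psi^2))}$$

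is nonincreasing and vanishes at $t=1$. It satisfies $0\le\psi\le\min\{1,4\pi(\beta+\Psi^2/\beta)\}$.

Set $\varphi^{(z)}(t)=\exp(t-1-z\Psi(t))$. The values at $t=0$ give

$$\|\varphi^{(0)}-\varphi^{(1)}\|_{\mathscr E}\ge e^{-1}(1-e^{-3/8})>0.11.\tag{9}$$

The derivative of $\varphi^{(z)}$ is $(1+z\psi)\varphi^{(z)}$. Substituting $v=\Psi(t)$, we have

$$\int z^2\psi^2e^{-2z\Psi}dt\le4\pi z^2\int_0^\infty\Big(\beta+\frac{v^2}\beta\Big)e^{-2zv}dv=2\pi\beta z+\frac\pi{\beta z}.$$

Consequently,

$$\|\varphi^{(z)}-\varphi^{(i)}\|_{\mathscr V}^2\le c\beta z\qquad\text{for }z\ge\frac1{16\beta}\text{ and }i\in\{0,1\}.\tag{10}$$

**Random rewards:** Let $R_0=R/2$ and let $M$ be a large integer. Take $X_t=X_0+W_t$, where $X_0$ is logistic with scale $M^2$. The bounds $|p_t'|\le M^{-2}p_t$ and $|p_t''|\le M^{-4}p_t$ hold at $t=0$ and are preserved by convolution.

Partition $\mathbb R$ into *blocks* of length $M$, and each block into *cells* of length $1/M$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $1/M$-periodic. Choose it to vanish near the endpoints of cells and to equal one outside a fraction $1/M$ of each cell.

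Given a probability measure $\mu$ on $[0,R_0]$, assign to the blocks independent levels with law $\mu$. In a block of level $z$, assign to the cells independent Bernoulli$(z/R_0)$ bits. Let $\xi(x)$ be $\chi(x)$ times the bit of the cell containing $x$, and set

$$r_t(x)=-1-R_0\psi(t)\xi(x),\qquad y=0.$$

This reward lies in $[-R,-1]$ and has bounded derivatives of all orders.

Call a finite set of times *separated* if the corresponding states lie in the block of $X_0$, in distinct cells, and in $\{\chi=1\}$. The law of $X_t$ modulo $M$ has density within a factor $e^{1/M}$ of uniform. The increments of $X$ are Gaussian and do not depend on $M$. Hence any fixed distinct times are separated with probability tending to one as $M\to\infty$.

We need two lemmas, proved in Sections 4.1.1 and 4.1.2.

**Lemma 3.** *For every $\varphi\in C^1[0,1]$, as $M\to\infty$,*

$$\mathbb E_\xi\|f^*-\varphi\|_{\mathscr V}^2\longrightarrow\int\|\varphi^{(z)}-\varphi\|_{\mathscr V}^2\,\mu(dz).$$

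*The same holds with $\partial_t$ in place of $D$ in the norm.*

**Lemma 4.** *Let $m\ge1$ be an integer, and let $\beta=m^2/L\le1/16$. There are probability measures $\mu_0,\mu_1$ on $[0,L]$ whose first $m$ moments agree, such that $\mu_i\le\delta_i+\sigma_i$. Here $\sigma_i$ is a nonnegative measure on $[1/(16\beta),L]$ with $\int z\,d\sigma_i\le21$.*

Apply Lemma 4 with $L=mR_0/(11K)$. Then $\beta=22Km/R$, which is at most $1/16$ if $c_0$ is small. Use this $\beta$ in the time profile. Let $\mathbb P_i$ be the joint law of $\xi$ and the data when $\mu=\mu_i$.

By (10) and Lemma 3, we have $\mathbb E_i\|f^*-\varphi^{(i)}\|_{\mathscr V}^2\le c\beta$ for large $M$. Thus, for a universal $c_1$,

$$\mathbb P_i\Big(\|f^*-\varphi^{(i)}\|_{\mathscr V}\le c_1\sqrt{Km/R}\Big)\ge\frac{15}{16}.\tag{11}$$

**Indistinguishability:** The states and times are independent of $\xi$. With probability tending to one, the $n$ trajectories start in distinct blocks and each has separated observation times.

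Condition on such states and times. The observed rewards are then functions of $n$ independent bit vectors, each with law

$$\Pi_i=\int\mathrm{Bernoulli}(z/R_0)^{\otimes K}\,\mu_i(dz).$$

Expand the probability $x^{|w|}(1-x)^{K-|w|}$ of each $w\in\{0,1\}^K$ in powers of $x=z/R_0$. Summed over $w$, the absolute coefficients of $x^p$ equal $\binom Kp2^p$. The first $m$ moments cancel, so

$$d_{\rm TV}(\Pi_0,\Pi_1)\le\frac12\sum_{p=m+1}^K\binom Kp\Big(\frac{2L}{R_0}\Big)^p\le\frac12\sum_{p=m+1}^K\Big(\frac{2em}{11p}\Big)^p.$$

This is zero if $m=K$. Otherwise it is at most $2^{-m-1}\le1/(16n)$. For large $M$, the two laws of the full data are therefore within total variation distance $1/8$.

**Conclusion:** By (9), every $\widehat f$ is at distance at least $0.055$ from one of the $\varphi^{(i)}$. Hence, for some $i$,

$$\mathbb P_i\big(\|\widehat f-\varphi^{(i)}\|_{\mathscr E}\ge0.055\big)\ge\frac7{16}.$$

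This event and the event in (11) hold together with probability at least $3/8$. So there is a realization of $\xi$ satisfying the bound in (11) for which $\|\widehat f-\varphi^{(i)}\|_{\mathscr E}\ge0.055$ has conditional probability at least $3/8$. Choosing $c_0$ with $c_1\sqrt{c_0}\le0.005$ proves (5). $\square$

**The assumptions of [Mou25]:** The conditions on the coefficients and densities follow from $b=0$, $\Lambda=1$, the Gaussian transition kernel, and the bounds on $p_t'$ and $p_t''$.

Every difference of two functions in the segment is a multiple of $h=\varphi^{(1)}-\varphi^{(0)}$. Since $|h|\le1$, $|h'|\le2$ and $\|h\|_{\mathscr E}>0.11$, the moment comparison and interpolation conditions hold with universal constants.

Finally, (12) below and $\int|\psi'|\le1$ give $|f^*|\le1$ and $|\partial_tf^*|\le R$. Equation (3) then gives $|\partial_x^2f^*|\le4R$, and interpolation gives $|\partial_xf^*|\le4\sqrt R$.

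#### 4.1.1 Proof of Lemma 3

Let $Z\sim\mu$ be the level of the block containing $X_0$. For a bounded function $w$, put $I_t(w)=R_0\int_t^1w(s)\xi(X_s)\,ds$. Expectations in this proof are over both the path and the reward.

If $s,s'$ are separated, then $R_0\xi(X_s)-Z$ and $R_0\xi(X_{s'})-Z$ are independent and centered, given the path and $Z$. Expanding the square and using dominated convergence gives

$$I_t(w)-Z\int_t^1w(s)\,ds\longrightarrow0\quad\text{in }L^2.$$

The Feynman–Kac formula reads

$$f_t^*(x)=e^{t-1}\,\mathbb E_W\exp\Big(-R_0\int_0^{1-t}\psi(t+s)\xi(x+W_s)\,ds\Big).$$

Let $\mathbb E_t$ denote expectation given all levels, all bits, and the path up to time $t$. Differentiating in $t$ and using $\psi(1)=0$, we obtain

$$f_t^*(X_t)=e^{t-1}\mathbb E_t\big[e^{-I_t(\psi)}\big],\qquad\partial_tf_t^*(X_t)=e^{t-1}\mathbb E_t\big[(1-I_t(\psi'))e^{-I_t(\psi)}\big].\tag{12}$$

These quantities are bounded uniformly in $M$. By Jensen's inequality, their differences from $\varphi^{(Z)}(t)$ and $(1+Z\psi(t))\varphi^{(Z)}(t)$ tend to zero in $L^2$ for each $t$.

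For the gradient, consider the martingale $N_t=\exp\big(\int_0^tr_s(X_s)ds\big)f_t^*(X_t)$. Both $N_0-\varphi^{(Z)}(0)$ and $N_1-\varphi^{(Z)}(0)$ tend to zero in $L^2$. The Itô isometry gives

$$e^{-2R}\,\mathbb E\int|\partial_xf_t^*|^2dt\le\mathbb E(N_1-N_0)^2\longrightarrow0.$$

Since $|u|\le1$, the term $u\,\partial_xf^*$ also vanishes in the limit. This accounts for every term of either norm. $\square$

#### 4.1.2 Proof of Lemma 4

Put $z_0=1/(16\beta)\in[1,L)$ and

$$w(z)=\frac{1-T_m(1-2z/L)}{2\beta z}.$$

This is a polynomial of degree $m-1$ with $w(0)=1$. On $[0,L]$ it satisfies $0\le w\le\min\{1,1/(\beta z)\}$.

Let $Q$ have degree at most $m$. Write $H=\sup_{[z_0,L]}|Q(z)|/(\beta z)$ and $H'=\sup_{[0,L]}|Qw|$. We have $|Qw|\le H$ on $[z_0,L]$, and the Markov brothers' inequality gives $|(Qw)'|\le8\beta H'$. Thus $H'\le H+8\beta z_0H'$, that is, $H'\le2H$.

The same inequality gives $1-w(1)\le2\beta\le1/8$, so $|Q(1)|\le16H/7$. Therefore

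$$|Q(1)-Q(0)|\le|(Qw)(1)-(Qw)(0)|+|Q(1)|(1-w(1))\le21\beta H=21\sup_{[z_0,L]}\frac{|Q(z)|}z.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[z_0,L]$ such that $\int z\,d|\sigma|\le21$ and $\int Q\,d\sigma=Q(1)-Q(0)$ for all such $Q$.

Let $\sigma_0$ and $\sigma_1$ be its positive and negative parts. Taking $Q=1$ shows that they have a common mass $s$. The measures $\mu_i=(\delta_i+\sigma_i)/(1+s)$ have the required properties. $\square$

### 4.2 Proof of Lemma 1

**Step 1: the reward-free form.** Let $B^\circ$ be the form $B$ with $r$ replaced by $-\frac12$. For regular $f$ and $h$, Itô's formula for $fh$ gives

$$B^\circ[f,h]+B^\circ[h,f]=\langle f,h\rangle_{\mathscr E}.$$

In particular, $B^\circ[h,h]=\frac12\|h\|_{\mathscr E}^2$.

For almost every $t$, the vector field $h_tp_t\Lambda_t\nabla f_t$ and its divergence are integrable by (Reg). Integration by parts therefore gives $\mathbb E[h\mathcal Af]=\mathbb E[h\,u\cdot\nabla f]-\frac12\mathbb E[\nabla f^\top\Lambda\nabla h]$. Writing $\Gamma=\frac12\mathbb E\int(fh+\nabla f^\top\Lambda\nabla h)\,dt$, we get

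$$B^\circ[f,h]=\mathbb E[f_1h_1]+\Gamma-\mathbb E\int h\,Df\,dt,\qquad B^\circ[h,f]=\mathbb E[f_0h_0]+\Gamma+\mathbb E\int h\,Df\,dt.$$

By the Cauchy–Schwarz inequality,

$$\max\big\{|B^\circ[f,h]|,|B^\circ[h,f]|\big\}\le\sqrt2\,\|f\|_{\mathscr V}\|h\|_{\mathscr E}=2\|f\|_{\mathscr V}B^\circ[h,h]^{1/2}.\tag{13}$$

**Step 2: a dual bound.** Let $\mathbb H$ be the Hilbert space of functions of $(t,x)$ with inner product $\langle f,h\rangle=\mathbb E\int\ell_tf_th_t\,dt$. Define a bounded operator on $\mathbb H$ by

$$\mathcal G\phi(t,x)=\mathbb E\Big[\int_t^1e^{-(s-t)/2}\ell_s\phi_s\,ds\,\Big|\,X_t=x\Big].$$

We claim that for regular $f$ and all $\phi\in\mathbb H$,

$$\langle f,\phi\rangle^2\le4\|f\|_{\mathscr V}^2\,\langle\phi,\mathcal G\phi\rangle.\tag{14}$$

Since $\ell$ is bounded above and below, it suffices by density to treat $\ell\phi\in C_c^\infty$. For such a source term and coefficients as in (Reg), Kolmogorov's backward equation [Kry80, Section 2.9] says that $v=\mathcal G\phi$ is regular and solves $(\partial_t+\mathcal A-\frac12)v=-\ell\phi$ with $v_1=0$. Hence $B^\circ[v,f]=\langle\phi,f\rangle$ and $B^\circ[v,v]=\langle\phi,\mathcal G\phi\rangle$. Now (14) follows from (13).

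**Step 3: accumulated cost as a clock.** We use a classical random time change. Let $\theta=\theta_a(t)$ solve $S_{t,\theta}=a$, with $\theta=\infty$ if $S_{t,1}<a$. Define

$$P_a\phi(t,x)=\mathbb E\big[e^{-(\theta-t)/2}\phi_\theta(X_\theta)\mathbf 1\{\theta\le1\}\,\big|\,X_t=x\big].$$

These operators form a semigroup by the strong Markov property. Along each path, $\ell_t\,dt=\ell_\theta\,d\theta$ for fixed $a$. Together with Jensen's inequality, this shows that $P_a$ is a contraction on $\mathbb H$.

For bounded continuous $\phi$ and $t<1$, we have $P_a\phi\to\phi$ pointwise as $a\downarrow0$. So the semigroup is strongly continuous. Moreover, $P_a=0$ for $a\ge R$, and the substitution $a=S_{t,s}$ gives $\mathcal G=\int_0^\infty P_a\,da$.

For $h\in\mathbb H$, put $\mathcal D(a)=\langle(I-P_a)h,h\rangle\ge0$. We claim that

$$|\langle(I-P_a)f,h\rangle|\le2\|f\|_{\mathscr V}\sqrt{a\,\mathcal D(a)}.\tag{15}$$

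Apply (14) to $\phi=(I-P_a^*)h$, for which $\mathcal G^*\phi=\int_0^aP_s^*h\,ds$. It remains to show that

$$\Big\langle\int_0^aP_s^*h\,ds,\ (I-P_a^*)h\Big\rangle\le a\,\mathcal D(a).\tag{16}$$

Let $-\mathcal N$ be the generator of the contraction semigroup $(P_s^*)$. Both sides of (16) are continuous in $h$, so we may take $h$ in the domain of $\mathcal N$. On this domain the quadratic form $q(v)=\langle v,\mathcal Nv\rangle$ is nonnegative, and hence convex. The left side of (16) equals

$$q\Big(\int_0^aP_s^*h\,ds\Big)\le a\int_0^aq(P_s^*h)\,ds=\frac a2\big(\|h\|_{\mathbb H}^2-\|P_a^*h\|_{\mathbb H}^2\big)=a\,\mathcal D(a)-\frac a2\|h-P_a^*h\|_{\mathbb H}^2.$$

This proves (16), and with it (15).

**Step 4: the corrected form.** The process $\bar h$ in (6) is adapted, bounded and Lipschitz in time, with $\bar h_0=0$. For almost every $t$,

$$\frac{d\bar h_t}{dt}+\Big(\frac12+\ell_t\Big)\bar h_t=\omega(0)\ell_th_t+\ell_t\int_0^te^{-(t-s)/2}(\omega+\omega')(S_{s,t})\,\ell_sh_s\,ds.$$

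By Itô's formula, $B[f,\bar h]$ is the expected time integral of $f_t$ times this expression. In the double integral, fix $s$, substitute $a=S_{s,t}$, and use the Markov property. This gives

$$B[f,\bar h]=\omega(0)\langle f,h\rangle+\int_0^R(\omega+\omega')(a)\langle P_af,h\rangle\,da.$$

We also have $B[f,h]=B^\circ[f,h]+\langle f,h\rangle$. Since $\nu$ has total mass $1-\omega(0)$ and $P_R=0$, subtraction yields

$$B_\omega[f,h]=B^\circ[f,h]+\int\langle(I-P_a)f,h\rangle\,\nu(da).$$

In particular, $B_\omega[h,h]=\frac12\|h\|_{\mathscr E}^2+\int\mathcal D\,d\nu$, which proves the first claim. For the second, (13), (15) and the Cauchy–Schwarz inequality give

$$|B_\omega[f,h]|\le2\|f\|_{\mathscr V}\Big(B^\circ[h,h]^{1/2}+\int\sqrt{a\,\mathcal D(a)}\,\nu(da)\Big)\le2A_\omega\|f\|_{\mathscr V}B_\omega[h,h]^{1/2}.\qquad\square$$

### 4.3 Proof of Theorem 2

We first check that

$$A_\omega^2\le c\Big(1+\frac R{Km}\Big).\tag{17}$$

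If $K\le2$ or $R<7$, this follows from $A_\omega^2=1+R$. Otherwise, (8) gives $j,k\ge1$ and $kj^2\ge\min\{Kj/6,R/14\}$. Either $j=\lfloor\sqrt{R/7}\rfloor$, in which case $kj^2\ge R/28$, or $j\ge m/6$. In both cases $kj^2\ge\min\{Km,R\}/36$, and Lemma 2 gives (17).

**Mean and variance:** Fix the path, $t_2$, and a time $t>t_2$. The factors in the product defining $\widehat h(t)$ are independent, each with mean $1-S_{t_2,t}/(2R)$. Averaging over $(t_2,Y_2)$ gives $\mathbb E[\widehat h(t)\mid X]=\bar h_t$.

Given the path, the function $\widehat h(\cdot)$ is independent of $(t_1,Y_1)$. Using (3), we conclude that

$$\mathbb E\,\zeta(f,h)=B_\omega[f-f^*,h].$$

Each factor in the product lies in $[0,1]$, so $|\widehat h(t)|\le c^mR|h_{t_2}(X_{t_2})|$. Let $f$ be a midpoint of two members of $\mathcal F$, and let $h\in\mathcal F-\mathcal F$. Then (MC) and the Cauchy–Schwarz inequality give

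$$\big(\mathbb E\,\zeta(f,h)^2\big)^{1/2}\le c^mR^2\tau L_{\mathcal F}\|h\|_{\mathscr E}.$$

Each group average is within two of its standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-J/8}$. Hence, with probability at least $1-\delta$, all pairs satisfy

$$\Big|\widehat\Delta(f,f')-B_\omega\Big[\frac{f+f'}2-f^*,f-f'\Big]\Big|\le\varepsilon\|f-f'\|_{\mathscr E},\qquad\varepsilon=c^mR^2\tau L_{\mathcal F}\sqrt{\frac{\log(|\mathcal F|/\delta)}n}.$$

We work on this event.

**The tournament:** Let $f^\circ$ minimize $\|f-f^*\|_{\mathscr V}$ over $\mathcal F$, and let $\eta$ be the minimum. For $f\in\mathcal F$ and $h=f-f^\circ$, Lemma 1 gives

$$B_\omega\Big[\frac{f+f^\circ}2-f^*,h\Big]\ge\frac12B_\omega[h,h]-2A_\omega\eta\,B_\omega[h,h]^{1/2}\ge\frac18\|h\|_{\mathscr E}^2-4A_\omega^2\eta^2.$$

Put $\rho_0=8A_\omega\eta+16\varepsilon$. Whenever $\|f-f^\circ\|_{\mathscr E}>\rho_0$, it follows that $\widehat\Delta(f,f^\circ)>0$. For such $f$ we have $\rho(f)>\rho_0$, and by antisymmetry $\widehat\Delta(f^\circ,f)<0$.

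Therefore $\rho(f^\circ)\le\rho_0$, and every minimizer of $\rho$ lies within $\rho_0$ of $f^\circ$. We obtain

$$\|\widehat f-f^*\|_{\mathscr E}\le(1+8A_\omega)\eta+16\varepsilon.$$

Together with (17), this proves the theorem. $\square$

#### 4.3.1 Proof of Lemma 2

Define

$$G(v)=\frac{1-T_j(1-2v)/T_j(1+2/j^2)}{1+j^2v}.$$

The numerator vanishes at $v=-1/j^2$, so $G$ is a polynomial of degree $j-1$. Convexity of $T_j$ on $[1,\infty)$ gives $T_j(1+2/j^2)\ge3$. On $[-1,1]$ we have $|T_j|\le1$ and $|T_j'|\le j^2$. Hence, for $v\in[0,1]$,

$$\tfrac23\le(1+j^2v)G(v)\le\tfrac43,\qquad|(\log G)'(v)|\le2j^2.$$

Put $\beta=kj^2/R\in[1/R,1/7]$, and set

$$x(a)=\Big(1-\frac a{2R}\Big)^k,\qquad\omega_0=x\,G(1-x)^3,\qquad\omega=\frac{\omega_0}{\omega_0(R)+\int_0^R\omega_0}.$$

On $[0,R]$ we have $|(\log x)'|\le k/R$. Thus $|(\log\omega_0)'|\le(k/R)(1+6j^2)\le7\beta\le1$. It follows that $0\le\omega+\omega'\le2\omega$. So $\omega$ is admissible, and $\nu$ has no atom.

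The same derivative bound and $\omega_0(0)\ge(2/3)^3$ show that $\omega_0\gtrsim1$ on $[0,1/\beta]$. The normalizing constant is therefore $\gtrsim1/\beta$.

For an upper bound, let $s=ka/(2R)$. Then $x\le e^{-s}$ and $1+j^2(1-x)\ge(1+j^2s)/(1+s)$, so

$$\omega_0(a)\le(4/3)^3e^{-s}(1+s)^3(1+j^2s)^{-3}\lesssim(1+\beta a)^{-3}.$$

Consequently, $A_\omega^2\le1+2\int_0^Ra\,\omega(a)\,da\lesssim1/\beta$.

As a polynomial in $x$, the kernel has degree $3j-2$, has no constant term, and is bounded on $[0,1]$ by a universal constant. Its coefficients in the basis $T_p(2x-1)$ are therefore bounded by a universal constant. The absolute monomial coefficients of $T_p(2x-1)$ sum to $T_p(3)\le6^p$. This gives $\sum_p|\gamma_p|\le c^j$. $\square$

### 4.4 Proof of Corollary 1

For the upper bound, let $c_2\ge2$ be the constant in Theorem 2. Take $\delta=1/4$ and $m=\min\{K,\lfloor\log n/(8\log c_2)\rfloor\}$. When $n\ge(c_2R)^{16}$, we have $m\ge1$, $n\ge c_2\log(4|\mathcal F|)$ and $c_2^mR^2\le n^{1/4}$. Theorem 2 then gives (4) with the factor in (2).

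For the lower bound, take $m$ as in Theorem 1. If $Km>c_0R$, the claim follows from $C^*\ge1$. Otherwise, use $\mathcal F=\{\varphi^{(0)},\varphi^{(1)}\}$, which satisfies (MC) with universal constants. The last term of (4) is below $1/40$ once $n$ exceeds a universal constant. Since $3/4+3/8>1$, (4) and (5) together force $Cc_1\sqrt{Km/R}\ge1/40$. $\square$

## 5 Discussion

Learning the exponentiated value function is harder than regression by the factor (2), even when the dynamics are known. Additional trajectories can substitute for reward observations only through $\log n$, and stop helping once $\log n$ exceeds $K$. Several questions remain.

- The statistical term in Theorem 2 is cruder than the localized, self-mitigating terms of [Mou25], and Algorithm 1 compares all pairs of candidates. It would be useful to obtain the optimal factor together with those rates, by a proximal method applied to $B_\omega$.
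- Theorem 1 remains true with $\|\cdot\|_{\mathscr E}$ on both sides of (1). We have not proved a matching upper bound for that version, or for the label model of Proposition 1.
- Our lower bounds concern estimation of $f^*$. They do not bound regret against the best policy in a class, since the objective of a fixed policy is linear in the reward. Whether direct policy search is preferable when $K\ll\sqrt R$ is a natural next question.

## References

[AJS23] P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023. arXiv:2307.13332.

[Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[BPRF06] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 2006.

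[Kol11] V. Koltchinskii. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer, 2011.

[Kry80] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[LM20] G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.

[Mou25] W. Mou. Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models. arXiv preprint, September 2025.

[Mou26] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

[MPW20] W. Mou, A. Pananjady and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

[MSZ26] M. Mohri, J. Schneider and Y. Zhong. Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.

[Sut88] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.

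[TKV17] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[TVR97] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

[VKVK19] R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019. arXiv:1902.04553.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

Use the diffusion, blocks and priors of Section 4.1. On a block of level $z$, set $y=-z$, except within distance one of its endpoints. There, interpolate between neighboring values by a fixed smooth monotone profile. The derivatives of $e^y$ are then bounded uniformly in $M$.

Redefine $\varphi^{(z)}(t)=e^{t-1-z}$. Inequality (9) still holds, and so does (10), because $\|\varphi^{(z)}-\varphi^{(i)}\|_{\mathscr V}^2\le4$.

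We have $f_t^*(x)=e^{t-1}\mathbb E\,e^{y(x+W_{1-t})}$, and we may differentiate twice in $x$ under the expectation. With probability tending to one, $y$ equals $-Z$ in a neighborhood of $X_1$. Hence $f^*-\varphi^{(Z)}$, $\partial_xf^*$ and $\partial_x^2f^*$ tend to zero in $L^2$ along the path, at each time. Since $\partial_tf^*=f^*-\frac12\partial_x^2f^*$, the conclusion of Lemma 3 holds.

With probability tending to one, the terminal states lie in distinct blocks and away from their endpoints. Given such states, the label vectors divided by $-R_0$ are independent with law $\Pi_i$. The rest of the proof of Theorem 1 applies unchanged. $\square$

### A.2 Proof of Proposition 2

Use the construction of Section 4.1 with $\beta=1/R_0$ and $\mu=(1-\beta)\delta_0+\beta\delta_{R_0}$. Let $\mathcal F$ be the segment joining $\varphi^{(0)}$ and $\varphi^{(1)}$. By (10) and Lemma 3, for large $M$,

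$$\|f^*-\varphi^{(0)}\|_{\mathscr V}\le c/\sqrt R$$

with probability at least $1/2$ over $\xi$.

Put $h=\varphi^{(1)}-\varphi^{(0)}$, and write $\bar f=\varphi^{(1)}-sh$ with $s\in[0,1]$. Taking $f=\varphi^{(1)}$ in (7) and using Lemma 1 gives

$$\frac s2\|h\|_{\mathscr E}^2\le\big|B[\varphi^{(1)}-f^*,h]\big|=\Big|\int\psi\,\varphi^{(1)}h\,\Big(R_0\int_{\mathbb R}\xi\,p_t\,dx-1\Big)dt\Big|.$$

The random variable $R_0\int_{\mathbb R}\xi\,p_t\,dx$ is a sum of independent contributions from the blocks. Its mean tends to $\int z\,d\mu=1$. Each block has $p_t$-mass at most $1/M$, so its variance is at most $R_0^2/M$.

Thus $s\to0$ in probability. For large $M$, some realization of $\xi$ satisfies both $s\le1/100$ and $\|f^*-\varphi^{(0)}\|_{\mathscr V}\le c/\sqrt R$. By (9), this realization has

$$\|\bar f-f^*\|_{\mathscr E}\ge0.99\cdot0.11-c/\sqrt R\ge\frac1{10}$$

once $R$ is large enough. $\square$
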